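\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}^1}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\sW}{\mathcal{SW}}
\newcommand{\mW}{\overline{\mathcal{W}}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Connected supports on which sliced and classical\\ Wasserstein metrics are strongly equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

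\begin{document}
\maketitle

\begin{abstract}
Bayraktar and Guo proposed strong equivalence to the Wasserstein metric $\Wc_p$ as a reason to prefer the max-sliced metric $\mW_p$ to the sliced metric $\sW_p$. It is now known that neither has this property on a ball of dimension at least two. We ask on which compact connected supports they do have it, and give a complete answer for $1<p<\infty$. The supports are finite trees that satisfy a Crofton-type inequality, in which only the hyperplanes meeting the tree once are counted. The answer does not depend on $p$. Whenever $\mW_p$ is strongly equivalent to $\Wc_p$, finitely many fixed directions suffice, and there are supports on which $\mW_p$ is strongly equivalent to $\Wc_p$ while $\sW_p$ is not. The criterion extends to nonlinear slices, including kernel slices.

\medskip
\noindent\textbf{Keywords:} optimal transport, max-sliced Wasserstein metric, strong equivalence, tree, Crofton formula, weak $\eps$-net
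\end{abstract}

\section{Introduction}

Optimal transport measures the discrepancy between two probability measures $\mu,\nu$ on a compact metric space $(K,\dd)$ by
\[
\Wc_p(\mu,\nu):=\min_{\gamma}\left(\int_{K\times K}\dd(x,y)^p\,\gamma(dx,dy)\right)^{1/p},\qquad p\ge1,
\]
where $\gamma$ runs over the couplings of $\mu$ and $\nu$, see e.g. \cite{Villani}. This quantity is explicit on the line and expensive to compute in high dimension. For $K\subset\R^d$ it is therefore often replaced by the sliced metric $\sW_p$ of \cite{RPDB}, which averages over one-dimensional projections, or by the max-sliced metric $\mW_p$ of \cite{Des}, which keeps the best projection. Variants use nonlinear functions in place of projections, see e.g. \cite{KNSBR}, \cite{WBX}.

Bayraktar and Guo proved in \cite{BG} that $\sW_p$, $\mW_p$ and $\Wc_p$ define the same topology. They also stated that $\mW_1$ is strongly equivalent to $\Wc_1$, meaning that their ratio is bounded above and below, and quoted the same statement for $p=2$ from \cite{PC}. As $\sW_1$ lacks this property, they concluded in favour of max-slicing. The two statements on $\mW_p$ turned out to be incorrect for $d\ge2$. The inequality of \cite{PC} concerns a relaxation of $\mW_2$, and on a ball neither projected metric is strongly equivalent to $\Wc_p$, see \cite{KT}, \cite{Hopper} and Corollary 1.2 of \cite{Zighem}. The optimal H\"older comparisons on a ball are now known, see \cite{BoG}, \cite{CFMW}, \cite{NS}, \cite{Zighem}. Lipschitz comparisons have been obtained when one or both measures are discrete, with constants that depend on the atoms, see \cite{DWYZ}, \cite{PS}, \cite{NS}.

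These results leave open what happens when the ball is replaced by another connected set. \emph{On which compact connected sets $K$ is $\mW_p$ strongly equivalent to $\Wc_p$ for all measures supported in $K$? Is there one on which max-slicing has the advantage described in \cite{BG}?} We have not found these questions in the literature, and we answer them for all $1<p<\infty$.

Crofton's formula computes the length of a curve by counting its intersections with random hyperplanes. We show that a distribution of directions yields a metric strongly equivalent to $\Wc_p$ exactly when the hyperplanes that meet $K$ in a \emph{single point} account for a fixed fraction of the length of every subset of $K$. The max-sliced metric is strongly equivalent to $\Wc_p$ exactly when some distribution has this property, and the distribution can then be taken finitely supported. In particular, the inequality $\Wc_p\le C\mW_p$ forces $K$ to be a tree with at most $2C^p$ leaves, although no regularity of $K$ is assumed. The second question has a positive answer, given by two crossing segments. The criterion also holds for any family of nonlinear slices of small entropy, so that no Lipschitz feature map into a Hilbert space restores strong equivalence on a set containing a loop.

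The proof starts from a mechanism used in \cite{KT}, \cite{Hopper} and Section 4.2 of \cite{Zighem}. For $p>1$, a small mass is costly to move across a gap, and becomes cheap to move when the projection of other mass fills the gap. We open many gaps in $K$ at random, so that no slice can line up more than a few of them. The passage to finitely many directions follows the scheme of Alon and Kleitman \cite{AK}, a duality argument followed by the weak $\eps$-net theorem of \cite{ABFK}.

Section \ref{sec:main} fixes the notation and states Theorems \ref{thm:general} and \ref{thm:linear}, which are proved in Section \ref{sec:proof}. An entropy estimate for Hilbert space features is left to the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries on the Wasserstein Metric and on Continua}

A coupling of two measures on $\R$ is \emph{monotone} if its support contains no two points $(s,t),(s',t')$ with $s<s'$ and $t>t'$. There is exactly one such coupling. It is the joint law of the two quantile functions, and it is optimal for every $p\ge1$. We write $|U|$ for the Lebesgue measure of $U\subset\R$.

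Throughout, $(K,\dd)$ is a \emph{continuum}, i.e. a compact connected metric space with more than one point, and $\Pc(K)$ is the set of its Borel probability measures. \emph{Length} means the Hausdorff measure $\Hc$. A continuum of finite length is arcwise connected, see e.g. Section 4.4 of \cite{AT}.

A \emph{finite tree} is a continuum homeomorphic to a finite graph without cycles. Its \emph{vertices} are its leaves and branch points, and its \emph{edges} are the arcs between consecutive vertices. A finite tree with $n$ leaves has fewer than $2n$ edges.

\subsection{Projected Wasserstein Metrics}

For a continuous $\phi:K\to\R$ and $\mu\in\Pc(K)$, let $\mu_\phi$ be the image of $\mu$ under $\phi$.

\begin{definition}
A \emph{slicing family} on $K$ is a nonempty set $\Fc$ of $1$-Lipschitz functions $K\to\R$ that is compact in the uniform norm. Given $\pi\in\Pc(\Fc)$, set
\[
\Wc^\pi_p(\mu,\nu):=\left(\int_\Fc\Wc_p(\mu_\phi,\nu_\phi)^p\,\pi(d\phi)\right)^{1/p}
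\quad\mbox{and}\quad
\mW^\Fc_p(\mu,\nu):=\max_{\phi\in\Fc}\Wc_p(\mu_\phi,\nu_\phi).
\]
\end{definition}

One always has $\Wc_p^\pi\le\mW_p^\Fc\le\Wc_p$. Either of the first two is \emph{strongly equivalent to $\Wc_p$ on $K$} if some multiple of it dominates $\Wc_p$ on $\Pc(K)\times\Pc(K)$.

For $K\subset\R^d$ we identify $v\in\Sp^{d-1}$ with the function $x\mapsto v\cdot x$. The family of these functions gives the max-sliced metric $\mW_p$, and the uniform distribution on it gives the sliced metric $\sW_p$. The main theorem uses only one property of this family.

\begin{definition}\label{def:small}
A slicing family $\Fc$ is \emph{small} if, for every $\eta>0$, the following holds for all sufficiently small $r>0$. Whenever $N\ge\eta/r$ and $z_1,\dots,z_N\in K$ satisfy $\dd(z_i,z_{i+1})\le r$, the set
\[
\big\{(\phi(z_1),\dots,\phi(z_N)):\phi\in\Fc\big\}\subset\R^N
\]
can be covered by at most $e^{\eta N}$ cubes of side $\eta r$.
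\end{definition}

For any slicing family, $e^{O(N)}$ cubes suffice, so smallness asks only for an improvement on the trivial bound.

\begin{proposition}\label{prop:small}
{\rm (i)} A slicing family that is a Lipschitz image of a compact subset of some $\R^m$ is small. In particular, the family of linear projections is small.

\noindent{\rm (ii)} If $H$ is a Hilbert space and $\Phi:K\to H$ is $1$-Lipschitz, then $\{\langle v,\Phi(\cdot)\rangle:\|v\|\le1\}$ is a small slicing family.
\end{proposition}

Part (i) is immediate, since $O(r^{-m})$ cubes suffice and $N\ge\eta/r$. Part (ii) is proved in the Appendix.

We now introduce the geometric condition. For a continuous $\phi:K\to\R$ and a Borel set $E\subset K$, put
\[
S_\phi:=\big\{x\in K:\phi^{-1}(\phi(x))=\{x\}\big\}
\quad\mbox{and}\quad
m_\phi(E):=\big|\phi(E\cap S_\phi)\big|.
\]
Thus $m_\phi(E)$ measures the levels of $\phi$ that consist of a single point, this point being in $E$. The set $\{(\phi,x):x\in S_\phi\}$ is a $G_\delta$ on which $(\phi,x)\mapsto(\phi,\phi(x))$ is injective. Hence $m_\phi$ is a non-atomic Borel measure that depends measurably on $\phi$. If $\phi$ is $1$-Lipschitz, then $m_\phi\le\Hc$ and $m_\phi(K)\le\diam K$.

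\begin{definition}
A measure $\pi\in\Pc(\Fc)$ satisfies the \emph{one-point Crofton inequality} with constant $A$ if
\begin{equation}\label{eq:crofton}
\Hc(E)\le A\int_\Fc m_\phi(E)\,\pi(d\phi),\qquad\mbox{for all Borel sets }E\subset K.
\end{equation}
\end{definition}

\subsection{Main Results}

The first theorem says that \eqref{eq:crofton} is necessary and sufficient for strong equivalence.

\begin{theorem}\label{thm:general}
Let $\Fc$ be a small slicing family on a continuum $K$, and let $1<p<\infty$.

\noindent{\rm (i)} Suppose that $\pi\in\Pc(\Fc)$ satisfies \eqref{eq:crofton}. Then $K$ is a finite tree with at most $2A$ leaves, the arc between any $x,y\in K$ has length at most $A\,\dd(x,y)$, and
\[
\Wc_q(\mu,\nu)\le4A^2\,\Wc_q^\pi(\mu,\nu),\qquad\mbox{for all }\mu,\nu\in\Pc(K)\mbox{ and }1\le q<\infty.
\]
{\rm (ii)} If $\Wc_p\le C\,\mW_p^\Fc$ on $\Pc(K)$, then some $\pi\in\Pc(\Fc)$ satisfies \eqref{eq:crofton} with $A=C^p$.

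\noindent{\rm (iii)} If $\Wc_p\le C\,\Wc_p^\pi$ on $\Pc(K)$ for a given $\pi\in\Pc(\Fc)$, then this $\pi$ satisfies \eqref{eq:crofton} with $A=C^p$.
\end{theorem}

In particular, strong equivalence for one $p\in(1,\infty)$ implies strong equivalence for all orders, with a common constant. For linear projections we can say more.

\begin{theorem}\label{thm:linear}
Let $K\subset\R^d$ be a continuum, and let $1<p<\infty$.

\noindent{\rm (i)} $\mW_p$ and $\Wc_p$ are strongly equivalent on $K$ if and only if \eqref{eq:crofton} holds for the uniform distribution on finitely many directions $v_1,\dots,v_n$. If $\Wc_p\le C\mW_p$ on $\Pc(K)$, then
\[
\Wc_q(\mu,\nu)\le C'\max_{1\le j\le n}\Wc_q(\mu_{v_j},\nu_{v_j}),\qquad\mbox{for all }\mu,\nu\in\Pc(K)\mbox{ and }1\le q<\infty,
\]
with $n$ and $C'$ bounded in terms of $d$ and $C^p$ only.

\noindent{\rm (ii)} $\sW_p$ and $\Wc_p$ are strongly equivalent on $K$ if and only if there is $c>0$ such that every $x\in K$ admits $v\in\Sp^{d-1}$ with
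\begin{equation}\label{eq:cone}
|v\cdot(y-x)|\ge c\,|y-x|,\qquad\mbox{for all }y\in K.
\end{equation}
{\rm (iii)} Call $K$ a \emph{cross} if it is the union of two non-parallel segments meeting at an interior point of both. On a cross, $\mW_p$ is strongly equivalent to $\Wc_p$ and $\sW_p$ is not.

\noindent{\rm (iv)} If $d=2$ and $\mW_p$ is strongly equivalent to $\Wc_p$ on $K$, then $K$ is a cross or a finite tree whose branch points all have degree three. Conversely, every finite tree of the latter kind has a polygonal copy in $\R^2$ on which $\sW_p$ is strongly equivalent to $\Wc_p$, and every finite tree has such a copy in $\R^3$.
\end{theorem}

\begin{remark}
It follows that a continuum admits a small slicing family strongly equivalent to $\Wc_p$ if and only if it is bi-Lipschitz to a finite tree with its path metric. In that case three Lipschitz features, followed by ordinary slicing, are enough.
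\end{remark}

\begin{remark}\label{rem:sharp}
The bound $2C^p$ on the number of leaves has the right order. The set $\bigcup_{j\le d}[-e_j,e_j]$ has $2d$ leaves, and the best constant in $\Wc_p\le C\mW_p$ on it satisfies $d\le C^p\le2^pd$. The upper bound is proved at the end of Section \ref{ssec:suff}.
\end{remark}

\begin{remark}
We do not classify the supports for $p=1$, nor disconnected supports, and \eqref{eq:crofton} is not the right criterion in either case. A finite set satisfies it for every $\pi$, even when $\Wc_p^\pi$ fails to separate points.

For $p=1$, take the unit circle in $\R^2$, and let $D(s)$ be the mass that $\mu-\nu$ gives to the arc of angles $[0,s]$. Parametrizing a line by its two intersections with the circle shows that $\sW_1(\mu,\nu)$ is a constant multiple of $\iint|D(s)-D(t)|\,|\sin\frac{s-t}2|\,ds\,dt$. By the triangle inequality through a third point far from $s$ and $t$, the sine can be dropped at the cost of a constant. The resulting integral dominates $\min_a\int|D-a|\ge\Wc_1(\mu,\nu)$. So $\sW_1$ is strongly equivalent to $\Wc_1$ on the circle, which is not a tree.
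\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:general} (i)}\label{ssec:suff}

We begin with a topological fact that is used twice.

\begin{lemma}\label{lem:tree}
Let $K$ be a continuum of finite length that contains no simple closed curve. If the finite trees contained in $K$ have a bounded number of leaves, then $K$ is a finite tree.
\end{lemma}

\begin{proof}
Any two points of $K$ are joined by exactly one arc. Choose a finite tree $T\subset K$ with as many leaves as possible. From each $x\notin T$ there is an arc that meets $T$ only at its other end. By maximality, this end is a leaf of $T$, and the arcs ending at a given leaf are nested.

The union of these nested arcs, parametrized by length from the leaf, is an injective curve of finite length. Suppose that it has no last point. It then converges to a point which lies neither on the curve nor on $T$, because $K$ contains no simple closed curve. Adding this point produces a longer arc of the same family, which is absurd. Hence $K$ is obtained from $T$ by attaching at most one arc to each leaf. These arcs are disjoint, again because there is no simple closed curve.
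\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (i)]
\emph{Step 1.} We determine the shape of $K$. By \eqref{eq:crofton}, $\Hc(K)\le A\diam K<\infty$ and $A\ge1$.

Let $\Gamma\subset K$ be an arc with endpoints $x,y$. A value of $\phi$ on $\Gamma$ that does not lie between $\phi(x)$ and $\phi(y)$ is taken twice, unless it is the maximum or the minimum on $\Gamma$. Therefore $m_\phi(\Gamma)\le|\phi(x)-\phi(y)|$, and $\Hc(\Gamma)\le A\,\dd(x,y)$. This excludes simple closed curves, since such a curve contains arcs of length bounded below whose endpoints are arbitrarily close.

Let $T\subset K$ be a finite tree with $n\ge3$ leaves. Let $E$ be the union of $n$ disjoint arcs of a common small length $\ell$, one ending at each leaf. The arc of $T$ from a minimum point to a maximum point of $\phi|_T$ takes every value of $\phi|_T$, so it contains $S_\phi\cap T$. It meets at most two of the $n$ arcs. Thus $m_\phi(E)\le2\ell$, and \eqref{eq:crofton} gives $n\le2A$. By Lemma \ref{lem:tree}, $K$ is a finite tree. It has at most $2A$ leaves and at most $4A$ edges.

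\smallskip
\noindent\emph{Step 2.} We construct a coupling that is monotone along all edges at once. It suffices to treat $q>1$, since $q=1$ follows by continuity. Orient each edge $e$, and let $L_e$ be its length. Let $r_e:K\to[0,L_e]$ be the arc length on $e$, extended by $0$ on the part of $K$ before $e$ and by $L_e$ on the part after $e$. Then
\begin{equation}\label{eq:path}
\dd(x,y)\le\sum_e|r_e(x)-r_e(y)|.
\end{equation}
Let $\gamma$ be an optimal coupling of $\mu$ and $\nu$ for the continuous cost $\sum_e|r_e(x)-r_e(y)|^q$. Its support is cyclically monotone for this cost, see e.g. Theorem 5.10 of \cite{Villani}. We claim that the image of $\gamma$ under $(r_e,r_e)$ is monotone for every $e$.

Otherwise there are $(x,y),(x',y')$ in the support with $r_e(x)<r_e(x')$ and $r_e(y)>r_e(y')$. Replace these pairs by $(x,y')$ and $(x',y)$. By strict convexity, the contribution of $e$ strictly decreases. Let $f$ be an edge before $e$. Since $r_e(x')>0$ and $r_e(y)>0$, the numbers $r_f(x')$ and $r_f(y)$ equal the same endpoint $b$ of $[0,L_f]$. The new contribution of $f$ is
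\[
|r_f(x)-r_f(y')|^q\le|r_f(x)-b|^q+|b-r_f(y')|^q,
\]
so it has not increased. The edges after $e$ are treated in the same way, using $r_e(x)<L_e$ and $r_e(y')<L_e$. This contradicts cyclical monotonicity.

\smallskip
\noindent\emph{Step 3.} Fix $e$ and $\phi\in\Fc$, and define the continuous nondecreasing function
\[
u_\phi(s):=m_\phi\big(\{z\in e:r_e(z)\le s\}\big).
\]
We show that $u_\phi\circ r_e$ is a $1$-Lipschitz function of $\phi$. Let $Z$ be the set of points of $S_\phi$ in the interior of $e$ at which $\phi$ is neither maximal nor minimal on $K$. It differs from $S_\phi\cap e$ by a finite set.

For $z\in Z$, the function $\phi-\phi(z)$ takes both signs. It has no zero on the connected sets $\{r_e<r_e(z)\}$ and $\{r_e>r_e(z)\}$, so it has opposite signs on them. Which sign occurs where is decided by the values of $\phi$ at the ends of $e$, and does not depend on $z$. After replacing $\phi$ by $-\phi$ if necessary,
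\begin{equation}\label{eq:order}
r_e(z)<r_e(x)\iff\phi(z)<\phi(x),\qquad\mbox{for all }z\in Z,\ x\in K.
\end{equation}
Hence $u_\phi\circ r_e=g\circ\phi$, where $g(t):=|\phi(Z)\cap(-\infty,t)|$ is $1$-Lipschitz.

By Step 2, the image of $\gamma$ under $(u_\phi\circ r_e,u_\phi\circ r_e)$ is monotone, hence optimal. Therefore
\[
\int\big|u_\phi(r_e(x))-u_\phi(r_e(y))\big|^q\,\gamma(dx,dy)=\Wc_q(\mu_{g\circ\phi},\nu_{g\circ\phi})^q\le\Wc_q(\mu_\phi,\nu_\phi)^q.
\]
On subarcs of $e$, the inequality \eqref{eq:crofton} reads $|s-t|\le A\int|u_\phi(s)-u_\phi(t)|\,\pi(d\phi)$. Jensen's inequality now gives $\|r_e(x)-r_e(y)\|_{L^q(\gamma)}\le A\,\Wc_q^\pi(\mu,\nu)$. We conclude by summing over the edges in \eqref{eq:path}.
\end{proof}

For the set in Remark \ref{rem:sharp}, at most two terms of \eqref{eq:path} are nonzero, and each of the $2d$ functions $r_e$ is a $1$-Lipschitz function of a coordinate. Step 2 then gives $\Wc_p^p\le2^{p-1}\cdot2d\,\mW_p^p$, as claimed there.

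\subsection{Proof of Theorem \ref{thm:general} (ii)}\label{ssec:nec}

For a bounded open set $U\subset\R$ with components $J$, put
\begin{equation}\label{eq:G}
G(U):=\sum_J|J|^p=p\,2^{p-1}\int_\R\dist(t,\R\setminus U)^{p-1}\,dt.
\end{equation}
Since $p>1$, the second expression shows that $G(U)$ changes little when $\R\setminus U$ is perturbed in the Hausdorff distance. Given points $x_i,y_i\in K$, we write $I_i=I_i(\phi)$ for the open interval between $\phi(x_i)$ and $\phi(y_i)$, and $\bar I_i$ for the closed one. The first lemma turns strong equivalence into a statement about gaps.

\begin{lemma}\label{lem:gap}
Let $F^+,F^-\subset K$ be compact sets at distance at least $s>0$, and let $F:=F^+\cup F^-$. Let $x_i\in F^+$ and $y_i\in F^-$ for $1\le i\le n$. If $\Wc_p\le C\mW_p^\Fc$ on $\Pc(K)$, then
\[
n\,s^p\le C^p\sup_{\phi\in\Fc}\sum_{i=1}^nG\big(I_i\setminus\phi(F)\big).
\]
If $\Wc_p\le C\Wc_p^\pi$, the supremum may be replaced by the integral against $\pi$.
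\end{lemma}

\begin{proof}
Replacing $F$ by an $\alpha$-dense finite subset that contains all $x_i,y_i$ changes the distance functions in \eqref{eq:G} by at most $\alpha$, for every $\phi$. We may therefore assume that $F$ is finite.

Let $\nu$ be the uniform distribution on $F$, and set
\[
\mu:=\nu+\eps\sum_{i=1}^n(\delta_{x_i}-\delta_{y_i}),\qquad\eps:=\frac1{2n\,\#F}.
\]
Every coupling moves a mass of at least $n\eps$ from $F^+$ to $F^-$, so $\Wc_p(\mu,\nu)^p\ge n\eps s^p$.

The distribution function of $\nu_\phi$ jumps by at least $2n\eps$ at each point of $\phi(F)$, and it differs from that of $\mu_\phi$ by at most $n\eps$. The monotone coupling thus moves mass only between consecutive points of $\phi(F)$. The mass that crosses the gap $J$ between two such points is the absolute difference of the distribution functions on $J$, which is at most $\eps\,\#\{i:J\subset I_i\}$. Hence $\Wc_p(\mu_\phi,\nu_\phi)^p\le\eps\sum_iG(I_i\setminus\phi(F))$.
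\end{proof}

The next lemma selects the gaps. It says that, up to a term quadratic in the density of the gaps, every slice sees them only at the levels covered by a single interval. In its statement, $o(\cdot)$ refers to $\delta\to0$.

\begin{lemma}\label{lem:random}
Let $\Fc$ be small and $\theta\in(0,1]$. For each small $\delta>0$, suppose that we are given $N=N_\delta$ pairs $x_i,y_i\in K$ with $\dd(x_i,y_i)\le\delta$, and numbers $\theta_i\in[0,\theta]$. Assume that $N\delta$ is bounded away from zero, and that the graph on these points joining any two at distance at most $8\delta$ is connected. Put
\[
\ell_i(\phi):=\Big|I_i\setminus\bigcup_{j\ne i}I_j\Big|.
\]
Then there is $R\subset\{i:\theta_i>0\}$ such that $\#R\ge\sum_i\theta_i-o(N)$ and
\begin{equation}\label{eq:random}
\sup_{\phi\in\Fc}\sum_{i\in R}G\Big(I_i\setminus\bigcup_{j\notin R}\bar I_j\Big)
\le\delta^{p-1}\Big(\sup_{\phi\in\Fc}\sum_i\theta_i\ell_i(\phi)+\theta^2N\delta+o(N\delta)\Big).
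\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent Bernoulli variables with means $\theta_i$, and let $R:=\{i:\xi_i=1\}$. Fix $\eta\in(0,1)$. With probability tending to one, $\#R\ge\sum_i\theta_i-\eta N$.

Fix $\phi$ first. For each $t$ lying in at least two intervals $I_i$, arrange the corresponding indices in increasing cyclic order. For $i\ne j$, let $w_{ij}$ be the measure of the set of $t$ for which $j$ comes immediately after $i$. Then $\ell_i+\sum_jw_{ij}\le\delta$ and $\sum_jw_{ji}\le\delta$. If $t\in I_i$ lies in no $\bar I_j$ with $j\notin R$, then either $t$ lies in no other $I_j$, or the index after $i$ belongs to $R$. Consequently,
\[
\sum_{i\in R}G\Big(I_i\setminus\bigcup_{j\notin R}\bar I_j\Big)\le\delta^{p-1}Y_\phi,
\qquad\mbox{where }Y_\phi:=\sum_i\xi_i\ell_i+\sum_{i\ne j}w_{ij}\xi_i\xi_j.
\]
The mean of $Y_\phi$ is at most $\sum_i\theta_i\ell_i+\theta^2N\delta$. Changing one $\xi_i$ changes $Y_\phi$ by at most $2\delta$. By the bounded differences inequality \cite{McD}, $Y_\phi$ exceeds its mean by $\eta N\delta$ with probability at most $e^{-\eta^2N/2}$.

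A walk around a spanning tree of the given graph lists all the points in a sequence of length $4N$, with repetitions, whose steps are at most $8\delta$. As $\Fc$ is small, it contains $e^{o(N)}$ functions such that every $\phi\in\Fc$ is within $\eta\delta$ of one of them at all the points $x_i,y_i$. With probability tending to one, the bound on $Y_\phi$ holds for all these functions at once.

Finally, when the endpoints of all intervals move by at most $\eta\delta$, the closed set $(\R\setminus I_i)\cup\bigcup_{j\notin R}\bar I_j$ moves by at most $\eta\delta$ in the Hausdorff distance. The distance to this set is at most $\delta$ and vanishes outside $I_i$. By \eqref{eq:G}, each term on the left of \eqref{eq:random} changes by at most $c_p\,\eta^{\min(1,p-1)}\delta^p$, where $c_p$ depends only on $p$. It remains to let $\eta$ tend to zero slowly with $\delta$.
\end{proof}

To pass from the numbers $\ell_i(\phi)$ to the measure $m_\phi$ we need a semicontinuity property. For a continuum $\Gamma\subset K$, let $m^\Gamma_\phi$ be the measure associated with $\phi|_\Gamma$ on the space $\Gamma$.

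\begin{lemma}\label{lem:usc}
Let $\Gamma$ be a finite tree or a simple closed curve, and let $w\ge0$ be continuous on $\Gamma$. Then $\phi\mapsto\int w\,dm^\Gamma_\phi$ is upper semicontinuous on $C(\Gamma)$.
\end{lemma}

\begin{proof}
The integral equals $\int_\R h_\phi(t)\,dt$, where $h_\phi(t)=w(x)$ if $\phi^{-1}(t)$ is a single point $x$, and $h_\phi(t)=0$ otherwise. Let $\phi_n\to\phi$ uniformly. Each local extreme value of $\phi$ is its maximum or minimum on a member of a countable base, so there are countably many. Let $t$ be any other number.

If $\phi^{-1}(t)$ is empty, so is $\phi_n^{-1}(t)$ for large $n$. If $\phi^{-1}(t)=\{x\}$, then the points of $\phi_n^{-1}(t)$ converge to $x$. If $\phi^{-1}(t)$ contains two points, they have disjoint connected neighbourhoods on each of which $\phi-t$ changes sign, so $\phi_n^{-1}(t)$ contains two points for large $n$. In all cases $\limsup_nh_{\phi_n}(t)\le h_\phi(t)$. The functions $h_{\phi_n}$ are uniformly bounded and vanish outside a fixed interval, so the reverse Fatou lemma applies.
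\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} (ii)]
\emph{Step 1.} We show that $K$ has finite length. Let $x_1,\dots,x_N$ be a maximal $4\delta$-separated subset of $K$. Since $K$ is connected, $N\delta$ is bounded away from zero, and the graph joining two of these points when their distance is at most $8\delta$ is connected. Let $K_i$ be the component of $x_i$ in the closed ball of radius $\delta$ about $x_i$. For small $\delta$, it contains a point $y_i$ with $\dd(x_i,y_i)=\delta$, by the boundary bumping theorem, see e.g. Chapter V of \cite{Nadler}.

Take $R$ from Lemma \ref{lem:random} with $\theta_i=\theta:=1/(2C^p)$, and set
\[
F^+:=\{x_i:i\in R\},\qquad F^-:=\{y_i:i\in R\}\cup\bigcup_{j\notin R}K_j.
\]
These sets are at distance at least $\delta$, and $\phi(F)\supset\bar I_j$ for $j\notin R$ because $K_j$ is connected. Moreover $\sum_i\ell_i(\phi)\le\diam K$. Lemma \ref{lem:gap} and \eqref{eq:random} yield
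\[
\theta N\delta\le C^p\big(\theta\diam K+\theta^2N\delta\big)+o(N\delta).
\]
By the choice of $\theta$, the product $N\delta$ stays bounded as $\delta\to0$. Since $K$ is covered by $N$ balls of radius $4\delta$, it has finite length.

\smallskip
\noindent\emph{Step 2.} Let $\Gamma\subset K$ be a finite tree or a simple closed curve, the latter being regarded as one edge with one vertex. We claim that
\begin{equation}\label{eq:weighted}
\int_\Gamma w\,d\Hc\le C^p\max_{\phi\in\Fc}\int w\,dm_\phi^\Gamma,\qquad\mbox{for all continuous }w:\Gamma\to[0,1].
\end{equation}
For $z$ in the interior of an edge, let $\zeta_z$ parametrize that edge by length, with $\zeta_z(0)=z$. By the metric differentiability of Lipschitz curves \cite{Kirchheim}, almost every $z$ satisfies
\begin{equation}\label{eq:straight}
\frac{\dd(\zeta_z(-a),\zeta_z(b))}{a+b}\to1\qquad\mbox{as }a+b\downarrow0\mbox{ with }a,b\ge0.
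\end{equation}
By Egorov's theorem, the convergence is uniform on a compact set $E$ that contains no vertex and has almost all the length of $\Gamma$.

Cut each edge into consecutive arcs of length $\delta$ and at most one shorter arc. Denote all these arcs by $K_1,\dots,K_N$, and the endpoints of $K_i$ by $x_i,y_i$. Set $w_i:=\min_{K_i}w$ if $K_i$ has length $\delta$ and meets $E$, and $w_i:=0$ otherwise. Then
\begin{equation}\label{eq:riemann}
N\delta\to\Hc(\Gamma)\qquad\mbox{and}\qquad\liminf_{\delta\to0}\,\delta\sum_iw_i\ge\int_Ew\,d\Hc.
\end{equation}
Let $\phi^\delta$ agree with $\phi$ at the endpoints of each $K_i$ and be affine in arc length on it. Then $|\phi^\delta-\phi|\le\delta$ on $\Gamma$, and $\ell_i(\phi)=m^\Gamma_{\phi^\delta}(K_i)$. Hence
\begin{equation}\label{eq:interp}
\sum_iw_i\,\ell_i(\phi)\le\int w\,dm^\Gamma_{\phi^\delta}.
\end{equation}

Fix $\theta\in(0,1]$ and take $R$ from Lemma \ref{lem:random} with $\theta_i:=\theta w_i$. Deleting an index from $R$ can only decrease the left side of \eqref{eq:random}, so we may assume that $\#R$ is even. Let $F$ be $\Gamma$ with the interiors of the arcs $K_i$, $i\in R$, removed. The components of $F$ can be divided into two classes $F^+$ and $F^-$ so that every removed arc has one endpoint in each. We name the endpoints so that $x_i\in F^+$.

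The distance between $F^+$ and $F^-$ is at least $(1-o(1))\delta$. Indeed, let $x\in F^+$ and $y\in F^-$ satisfy $\dd(x,y)\le\delta$. The path metric of $\Gamma$ is uniformly continuous with respect to $\dd$, so $x$ and $y$ are joined in $\Gamma$ by an arc of length $o(1)$. This arc contains a removed $K_i$. It therefore has length at least $\delta$ and meets $E$, and the uniform version of \eqref{eq:straight} gives the bound.

Combining Lemma \ref{lem:gap} with \eqref{eq:random}, \eqref{eq:riemann} and \eqref{eq:interp}, we obtain
\[
\theta\int_Ew\,d\Hc\le C^p\Big(\theta\,\limsup_{\delta\to0}\,\sup_{\phi\in\Fc}\int w\,dm^\Gamma_{\phi^\delta}+\theta^2\,\Hc(\Gamma)\Big).
\]
By the compactness of $\Fc$ and Lemma \ref{lem:usc}, the upper limit is at most the maximum in \eqref{eq:weighted}. Divide by $\theta$, let $\theta\to0$, and let $E$ exhaust the length of $\Gamma$. This proves the claim.

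\smallskip
\noindent\emph{Step 3.} Consider the function $(\pi,w)\mapsto\iint w\,dm_\phi^\Gamma\,\pi(d\phi)$, where $\pi\in\Pc(\Fc)$ and $w\ge0$ is continuous with $\int_\Gamma w\,d\Hc=1$. It is affine in each variable. By Lemma \ref{lem:usc}, it is upper semicontinuous in $\pi$ on the weakly compact set $\Pc(\Fc)$. The minimax theorem of \cite{Fan} therefore allows us to exchange $\max_\pi$ and $\inf_w$. In view of \eqref{eq:weighted}, some $\pi$ satisfies \eqref{eq:crofton} on the space $\Gamma$ with $A=C^p$.

By Step 1 of Section \ref{ssec:suff}, $\Gamma$ is a tree with at most $2C^p$ leaves. Thus $K$ contains no simple closed curve, and its finite subtrees have a bounded number of leaves. By Lemma \ref{lem:tree}, $K$ is a finite tree, and we may take $\Gamma=K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general} (iii)}

When $\pi$ is given, one gap at a time is enough.

\begin{proof}[Proof of Theorem \ref{thm:general} (iii)]
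Since $\Wc_p^\pi\le\mW_p^\Fc$, parts (i) and (ii) show that $K$ is a finite tree of finite length. We use the notation of Step 2 above with $\Gamma=K$. For an index $i$ with $w_i>0$, let $F$ be $K$ with the interior of $K_i$ removed. Its two components are at distance at least $(1-o(1))\delta$, uniformly in $i$, and $G(I_i\setminus\phi(F))\le\delta^{p-1}\ell_i(\phi)$. Lemma \ref{lem:gap} gives
\[
(1-o(1))\,\delta\le C^p\int\ell_i(\phi)\,\pi(d\phi).
\]
Multiply by $w_i$ and sum over $i$. By \eqref{eq:riemann}, \eqref{eq:interp}, Lemma \ref{lem:usc} and the reverse Fatou lemma,
\[
\int_Ew\,d\Hc\le C^p\iint w\,dm_\phi\,\pi(d\phi).
\]
Letting $E$ exhaust the length of $K$, and then varying $w$, we obtain \eqref{eq:crofton} with $A=C^p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

What distinguishes linear slices is that the directions which cut a tree at a given point form a convex set.

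Let $K\subset\R^d$ be a finite tree of finite length, with oriented edges. Almost every $x\in K$ lies in the interior of an edge and has a unit tangent $\tau(x)$. The area formula gives $dm_v=|v\cdot\tau|\,\mathbf 1_{S_v}\,d\Hc$, so \eqref{eq:crofton} is equivalent to
\begin{equation}\label{eq:pointwise}
\int|v\cdot\tau(x)|\,\mathbf 1_{S_v}(x)\,\pi(dv)\ge\frac1A,\qquad\mbox{for almost every }x\in K.
\end{equation}
Let $K_x^-$ and $K_x^+$ be the components of $K\setminus\{x\}$ before and after $x$. Define the closed convex cone
\[
V(x):=\big\{v\in\R^d:\ v\cdot(y-x)\ge0\mbox{ for }y\in K_x^+\mbox{ and }v\cdot(y-x)\le0\mbox{ for }y\in K_x^-\big\}.
\]

\begin{lemma}\label{lem:cone}
If $x\in S_v$ and $v\cdot\tau(x)>0$, then $v\in V(x)$. Conversely, for each fixed $v$, almost every $x$ with $v\in V(x)$ and $v\cdot\tau(x)>0$ belongs to $S_v$.
\end{lemma}

\begin{proof}
If $x\in S_v$, then $v\cdot(y-x)$ has constant sign on each of $K_x^\pm$, and the tangent determines these signs. Conversely, let $v\in V(x)$ and $x\notin S_v$. Another point at the level $v\cdot x$ lies in one of the open sets $K_x^\pm$, so it is a local extremum of $y\mapsto v\cdot y$ on $K$. There are countably many local extreme values, and $v\cdot\tau=0$ almost everywhere on each level set.
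\end{proof}

We use the weak $\eps$-net theorem of \cite{ABFK} in the following form. \emph{For all $\eps>0$ and $d\ge1$ there is $n(\eps,d)$ such that, for every probability measure $\pi$ on the closed unit ball of $\R^d$, some set of at most $n(\eps,d)$ points meets every compact convex subset of the ball of measure at least $\eps$.} The theorem is stated there for finite point sets. The form above follows by approximating $\pi$ weakly, applying the finite statement with $\eps/2$ to small neighbourhoods of the convex sets, and taking a limit of the nets.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(i) The condition is sufficient by Theorem \ref{thm:general} (i). Suppose that $\Wc_p\le C\mW_p$. By Theorem \ref{thm:general}, $K$ is a finite tree of finite length, and \eqref{eq:pointwise} holds with $A=C^p$ for some $\pi\in\Pc(\Sp^{d-1})$. We may take $\pi$ invariant under $v\mapsto-v$. The integrand in \eqref{eq:pointwise} is at most one, so it is at least $1/(2A)$ on a set of measure at least $1/(2A)$. By symmetry and Lemma \ref{lem:cone}, for almost every $x$ the compact convex set
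\[
\big\{v\in V(x):\ |v|\le1\mbox{ and }v\cdot\tau(x)\ge1/(2A)\big\}
\]
has $\pi$-measure at least $1/(4A)$.

Take a weak net for $\eps=1/(4A)$, and normalize its nonzero points to unit vectors $v_1,\dots,v_n$. By the second part of Lemma \ref{lem:cone}, almost every $x$ lies in some $S_{v_j}$ with $v_j\cdot\tau(x)\ge1/(2A)$. Hence the uniform distribution on $v_1,\dots,v_n$ satisfies \eqref{eq:crofton} with constant $2An$. Theorem \ref{thm:general} (i) gives the stated inequality with $C'=16A^2n^2$.

\smallskip
\noindent(ii) Let $\pi$ be uniform on $\Sp^{d-1}$, and let $B$ be the closed unit ball. If $\sW_p$ is strongly equivalent to $\Wc_p$, then \eqref{eq:pointwise} holds by Theorem \ref{thm:general}. By Lemma \ref{lem:cone}, for almost every $x$ the convex body $V(x)\cap B$ fills at least a fraction $1/(2A)$ of $B$. The volume of a convex body is at most its inradius times its surface area, and here the surface area is at most that of $B$. So $V(x)\cap B$ contains a ball of radius $c:=1/(2Ad)$. Its centre $v$ satisfies $\pm v\cdot(y-x)\ge c|y-x|$ on $K_x^\pm$, and $v/|v|$ satisfies \eqref{eq:cone}. The set of points $x$ that admit such a direction is closed and dense, so it is all of $K$.

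Conversely, assume the cone condition, and put
\[
E_v:=\big\{x\in K:\ |v\cdot(y-x)|\ge\tfrac c2|y-x|\mbox{ for all }y\in K\big\}\subset S_v.
\]
The projection along $v$ has a $(2/c)$-Lipschitz inverse on $E_v$, so $m_v(E)\ge\frac c2\Hc(E\cap E_v)$ for every Borel set $E$. Each $x\in K$ lies in $E_v$ for all $v$ in a spherical cap of radius $c/2$. In particular, finitely many $E_v$ cover $K$, and $K$ has finite length. Integrating in $v$ and applying Fubini's theorem gives \eqref{eq:crofton}, and Theorem \ref{thm:general} (i) applies.

\smallskip
\noindent(iii) Place the crossing point at the origin. If $v$ is orthogonal to one segment and not to the other, then $S_v$ contains all of the other segment except the origin. Two such directions satisfy \eqref{eq:pointwise}, so $\mW_p$ is strongly equivalent to $\Wc_p$.

Now fix $b\ne0$ with $[-b,b]$ inside the second segment, and let $x\ne0$ be a point of the first segment close to the origin. If $v$ satisfied \eqref{eq:cone} at $x$, then $v\cdot(y-x)$ would not vanish on $[-b,b]$. The numbers $v\cdot(b-x)$ and $v\cdot(-b-x)$ would then have the same sign and modulus at least $c|b|/2$. Their sum is $-2v\cdot x$, so this is impossible for small $x$. By (ii), $\sW_p$ is not strongly equivalent to $\Wc_p$.

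\smallskip
\noindent(iv) \emph{Step 1.} Let $d=2$, and suppose that the origin is a branch point of degree $k$. Let $B_1,\dots,B_k$ be the components of $K\setminus\{0\}$. By (i), for each $i$ one of finitely many directions $v$ is such that $S_v\cap B_i$ accumulates at the origin. Applying \eqref{eq:order} along these points, and changing the sign of $v$ if necessary, we find that $v\cdot y>0$ on $B_i$ and $v\cdot y\le0$ on the other components.

Consequently, for any choice of $y_i\in B_i$, none of the vectors $y_i$ is a nonnegative combination of the others. They divide the plane into $k$ sectors, and any two adjacent sectors span at least a half turn, since otherwise their common side would be a positive combination of its neighbours. Summing over the $k$ adjacent pairs gives $k\le4$. If $k=4$, then the vectors point in two pairs of opposite directions. Keeping three of them fixed confines the fourth to a ray. Each $B_i$ is then a segment, and $K$ is a cross.

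\smallskip
\noindent\emph{Step 2.} We construct polygonal trees with the following property. For every edge $[a,b]$ there is a vector $v$ such that
\begin{equation}\label{eq:slab}
v\cdot y<v\cdot a<v\cdot b<v\cdot y'
\end{equation}
for all vertices $y\ne a$ on the side of $a$ and all vertices $y'\ne b$ on the side of $b$. Such a tree has no self-intersections. It also satisfies \eqref{eq:cone}. Indeed, for some $c>0$ the convex cone $\{u:v\cdot u\ge c|u|\}$ contains $b-a$ and all the vectors $a-y$ and $y'-b$. For $x\in[a,b]$ and any point $z$ of the tree, it therefore contains $z-x$ or $x-z$.

Every finite tree is obtained from a single edge by repeatedly attaching $k\ge2$ new edges to a leaf. If all branch points have degree three, then $k=2$ at each step. Suppose that \eqref{eq:slab} holds so far, and let $[a,b]$ be an edge ending at the leaf $b$. Choose coordinates in which its vector $v$ is the last basis vector. We attach the edges $[b,b+\eps w_j]$ and assign them vectors $v_j$. In $\R^2$, with $k=2$, take
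\[
w_{1,2}:=(\pm1,\eta),\qquad v_{1,2}:=(\pm2\eta,1).
\]
In $\R^3$, choose distinct $t_1,\dots,t_k\in[0,1]$ and $0<\kappa<\min_{i\ne j}(t_i-t_j)^2$, and take
\[
w_j:=(t_j,\,1+t_j^2,\,\eta),\qquad v_j:=(2\eta t_j,\,-\eta,\,1-t_j^2+\kappa),
\]
so that $v_j\cdot w_i=\eta\big(\kappa-(t_i-t_j)^2\big)$.

In both cases $v_j\cdot w_j>0>v_j\cdot w_i$ for $i\ne j$. For small $\eta>0$, each $v_j$ is close to a positive multiple of $v$, so $v_j\cdot y<v_j\cdot b$ for all old vertices $y\ne b$. Thus \eqref{eq:slab} holds for the new edges. It persists for $[a,b]$ because $v\cdot w_j=\eta>0$, and for the other old edges when $\eps$ is small. The conclusion follows from (ii).
\end{proof}

\appendix
\section{Appendix}

The second half of the following argument is the perceptron method for bounding covering numbers of linear classes, as used in \cite{Zhang}.

\begin{proof}[Proof of Proposition \ref{prop:small} (ii)]
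The family is compact because the unit ball of $H$ is weakly compact and its members are $1$-Lipschitz on $K$. Fix $\eta$, and let $z_1,\dots,z_N$ be as in Definition \ref{def:small}. Implied constants may depend on $\eta$ and $\max_K\|\Phi\|$. Put $L:=\lceil N^{1/4}\rceil$, and call $z_1,z_{1+L},z_{1+2L},\dots$ the anchors.

For $\phi=\langle v,\Phi\rangle$, record the integer part of $2\phi/(\eta r)$ at every anchor. There are $O(1/r)=O(N)$ possibilities at the first anchor, and $O(L)$ at each later anchor once the preceding value is known.

Next, let $z_i'$ be the last anchor up to the index $i$, and let $w_i:=(\Phi(z_i)-\Phi(z_i'))/r$, so that $\|w_i\|\le L$. Start from $u=0$. As long as some $i$ satisfies $|\langle v-u,w_i\rangle|>\eta/4$, add $\pm\eta w_i/(4L^2)$ to $u$, with the sign of $\langle v-u,w_i\rangle$. Each step decreases $\|v-u\|^2$ by at least $\eta^2/(16L^2)$. The procedure therefore stops within $16L^2/\eta^2$ steps, and there are at most $(2N+1)^{16L^2/\eta^2}$ possibilities for the final $u$.

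Two functions with the same record and the same final $u$ differ by at most $\eta r$ at every $z_i$. The logarithm of the number of cubes needed is thus
\[
O\Big(\frac NL\log L+L^2\log N\Big)=o(N).
\]
Since $N\ge\eta/r$, this is at most $\eta N$ for small $r$.
\end{proof}

\end{document}
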